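# A SHORT PROOF OF BIRGÉ'S THEOREM ON HELLINGER BALLS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Suppose that a law on a space with an infinite σ-algebra is only known to lie in a Hellinger ball of radius $r$, $0<r\le 1$. Birgé proved that any estimator based on $n$ i.i.d. observations is, for a suitable law of the ball, at distance at least almost $r$ from that law with probability almost one. We prove this theorem, for every centre and every such radius, by averaging over a finite family of mixtures. No packing and no information inequality is needed.

**1. Introduction.** In robust estimation one meets parameter sets which contain a whole Hellinger ball, and the minimax risk of the ball is then a lower bound for theirs. Birgé [2] showed that, on an infinite space, a finite sample does not reduce this risk. His proof builds an exponentially large packing with the help of Stirling's formula and places it on a set of small mass. It then bounds the number of packing points near an estimate by a theorem of Jung's type, and applies Fano's lemma to a randomized decoder. We know of no other published proof of the full statement. Our aim is to replace all these steps by one average.

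The ingredients have a history. The contamination of the centre in (2) below comes from [2], formula (14). Choosing the unknown law at random, and using the fact that the sample misses most of the random choices, is a classical device; see Devroye [3] and the no-free-lunch theorem in [5], Chapter 5. The closest arguments known to us concern total variation and uniform laws on subsets. Batu et al. ([1], Section 3.3 of the arXiv version) sketch a proof that such laws cannot be learned from few observations. Lechner and Ben-David ([4], Section 4) mix them with a point mass and obtain a lower bound with non-sharp constants.

Here the subset is replaced by $m$ components chosen independently among $m^2$ singular laws, repetitions being allowed, and the affinity is bounded by a sum with one term for each component. A term is estimated by deleting its component from the sampling law. Thus we never condition on the sample or compute a posterior law. The position of the centre relative to the components plays no role, and $r=1$ is not a separate case.

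Let us fix the notation. We write $\mathscr P_1(\Omega)$ for the probabilities on $(\Omega,\mathscr A)$. Their affinity $\varrho\in[0,1]$, the Hellinger distance $h$ and its closed balls are given by

$$\varrho(P,Q)=\int\sqrt{dP\,dQ},\qquad h^2=1-\varrho,\qquad \mathscr B(Q,r)=\{P\in\mathscr P_1(\Omega)\mid h(P,Q)\le r\}.$$

An *estimator* is a measurable map $\hat Q_n$ from $\Omega^n$ to $(\mathscr P_1(\Omega),h)$; its values need not lie in the ball. For a nondecreasing function $g$ with $g(0)=0$, the *minimax risk* of a set $\mathscr P$ is

$$R_n(\mathscr P,g)=\inf_{\hat Q_n}\ \sup_{P\in\mathscr P}\int g\big(h(\hat Q_n,P)\big)\,dP^n .$$

The only tool is the inequality $\sqrt{a+b}\le\sqrt a+\sqrt b$, which is an equality when $ab=0$. Applied to densities, it gives for any probability $M$ and any finite mixture of probabilities $M_i$

$$\varrho\Big(M,\sum_i w_iM_i\Big)\le\sum_i\sqrt{w_i}\,\varrho(M,M_i),\tag{1}$$

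with equality when the $M_i$ are pairwise singular.

**2. A finite family of mixtures in the ball.** Assume that $\mathscr A$ is infinite, and fix $Q\in\mathscr P_1(\Omega)$, $0<r\le1$ and an integer $m\ge1$. Since $\mathscr A$ contains arbitrarily large finite algebras, it contains $m^2$ disjoint nonempty sets. Hence there are pairwise singular probabilities $P_1,\dots,P_{m^2}$, for instance Dirac masses at one point of each set.

Put $c=1-r^2$ and $w=(1-c^2)/m\le 1/m$. To each $u=(u_1,\dots,u_m)$ in $\{1,\dots,m^2\}^m$ associate the probability

$$Q_u=c^2Q+w\sum_{j=1}^mP_{u_j}.\tag{2}$$

PROPOSITION 1. *Each $Q_u$ belongs to $\mathscr B(Q,r)$, and every probability $M$ satisfies*

$$r^2-h^2(M,Q_u)\le\frac1{\sqrt m}\sum_{j=1}^m\varrho(M,P_{u_j}),\tag{3}$$

$$\frac1{m^2}\sum_{i=1}^{m^2}\varrho(M,P_i)\le\frac1m.\tag{4}$$

Proof. From $Q_u\ge c^2Q$ we get $\varrho(Q,Q_u)\ge c$, that is, $h(Q,Q_u)\le r$. The left side of (3) equals $\varrho(M,Q_u)-c$, so (3) is (1) applied to (2), with $\varrho(M,Q)\le1$. By the equality case of (1), the left side of (4) equals $m^{-1}\varrho(M,m^{-2}\sum_iP_i)$, which is at most $1/m$, q.e.d.

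**3. The minimax risk of the ball and some consequences.** We can now prove Theorem 1 of [2].

THEOREM 1. *Let $\mathscr A$ be infinite, $Q\in\mathscr P_1(\Omega)$ and $0<r\le1$. For every $n$, every estimator $\hat Q_n$ and every $\eta>0$,*

$$\sup_{Q'\in\mathscr B(Q,r)}Q'^{\,n}\big[h(\hat Q_n,Q')\ge r-\eta\big]=1.$$

Proof. Fix $j$ and delete the $j$-th component from (2). What remains is a positive measure $S=Q_u-wP_{u_j}$, of mass $1-w$, which *does not depend on $u_j$*. As $S\le Q_u$, the measure $Q_u^n-S^n$ is positive, and its mass is $1-(1-w)^n\le n/m$. Since $0\le\varrho\le1$, it follows that

$$\int\varrho(\hat Q_n,P_{u_j})\,dQ_u^n\le\frac nm+\int\varrho(\hat Q_n,P_{u_j})\,dS^n .$$

Average over $u_j$, keeping the other coordinates fixed. By (4), applied to $M=\hat Q_n(x)$ for each $x\in\Omega^n$, the last integral has average at most $1/m$. So the left side, averaged over all $u$, is at most $(n+1)/m$. Summing over $j$, we see that some $u$ satisfies

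$$\int\frac1{\sqrt m}\sum_{j=1}^m\varrho(\hat Q_n,P_{u_j})\,dQ_u^n\le\frac{n+1}{\sqrt m}.$$

The integrand is nonnegative. By (3) it exceeds $\eta r$ wherever $h(\hat Q_n,Q_u)<r-\eta$, because there $r^2-h^2=(r-h)(r+h)>\eta r$. Markov's inequality gives

$$Q_u^n\big[h(\hat Q_n,Q_u)<r-\eta\big]\le\frac{n+1}{\eta r\sqrt m}.\tag{5}$$

Since $Q_u\in\mathscr B(Q,r)$ and $m$ is arbitrary, the theorem follows, q.e.d.

The two consequences drawn in [2] need no further construction.

COROLLARY 1. *Let $\mathscr P$ be the set of laws on $[0,1]$ with a $\mathscr C^\infty$ density, or any larger set of laws. For every estimator $\hat Q_n$ and every $\eta>0$,*

$$\sup_{P\in\mathscr P}P^n\big[h(\hat Q_n,P)\ge1-\eta\big]=1.$$

Proof. Take $r=1$, so that $c=0$, and let the $P_i$ have $\mathscr C^\infty$ densities with disjoint supports. Then every $Q_u$ belongs to $\mathscr P$, and (5) applies.

COROLLARY 2. *Under the assumptions of Theorem 1, let $g$ be nondecreasing with $g(0)=0$. Then*

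$$g(r-)\le R_n(\mathscr B(Q,r),g)\le g(r).$$

*If $g$ is left-continuous at $r$, the minimax risk is therefore $g(r)$, and the constant estimator $Q$ attains it.*

Proof. The constant estimator gives the upper bound. By Theorem 1, every estimator has maximal risk at least $g(r-\eta)$ for $0<\eta<r$. Let $\eta$ tend to $0$.

Corollary 2 of [2] is stated without left-continuity, but this condition cannot simply be dropped. Take $\Omega=\mathbf N$, $r=1$ and $g(x)=x+\mathbf 1_{\{x\ge1\}}$. A constant estimator which charges every integer is at distance less than $1$ from every law, so its risk is at most $1$, whereas $g(1)=2$. For continuous losses, and in particular for $h^2$, the centre of the ball is minimax whatever the number of observations.
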